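# Global Convergence of a Two-Step Newton-Type Method for Absolute Value Equations with $\|A^{-1}\|\le 0.505$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Iqbal, Arif, and Khan solve $Ax-|x|=b$ with a generalized Newton predictor and a trapezoidal corrector, and they prove global convergence for $\|A^{-1}\|<1/13$ in the spectral norm. We show that the same method converges R-linearly from every starting point when $\|A^{-1}\|\le 0.505$, and that its predictor equals the solution after finitely many steps. This range contains equations on which the generalized Newton method cycles. The constant cannot be raised to $0.6$, because the two-step method has a cycle for a matrix of order 16 with $\|A^{-1}\|<0.6$. For correctors based on any symmetric quadrature rule with nonnegative weights, we prove global Q-linear convergence when $\|A^{-1}\|<2/5$.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation asks for $x\in\mathbb R^n$ such that

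$$Ax-|x|=b,\tag{1}$$

with the absolute value taken componentwise. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $\sigma=1/\|A^{-1}\|$ is the smallest singular value of $A$. We write

$$S(x)=\operatorname{diag}(\operatorname{sign}(x)),\qquad \operatorname{sign}(0)=0.\tag{2}$$

If $\|A^{-1}\|<1$, equation (1) has a unique solution $x^*$ [1], and globalized algorithms such as the smoothing Newton method [2] converge to it. Newton methods that take full steps need more. Mangasarian [3] proved convergence of the generalized Newton method for $\|A^{-1}\|<1/4$. Later sufficient conditions are $\|A^{-1}\|<1/3$ [4, 5], $\|A^{-1}\|_\infty<1/2$ [6], and $\rho(|A^{-1}|)<1/3$ [7]. A recent analysis of the two-step Traub method [8], specialized to (1), gives $\|A^{-1}\|<1/4$.

Shi et al. [9] added a trapezoidal corrector to the generalized Newton step. Their main theorem gives linear convergence if

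$$\|(4A-S_1-2S_2-S_3)^{-1}\|<\tfrac1{12}\tag{3}$$

for all diagonal matrices $S_1,S_2,S_3$ with entries $0,\pm1$. They deduce the sufficient condition $\|A^{-1}\|<1/13$. Taking $S_1=S_2=S_3=0$ shows that (3) forces $\|A^{-1}\|<1/3$. Subsequent papers use Simpson, Gauss, and open Newton–Cotes rules in the corrector [10–12].

We prove that the unchanged method of [9] converges globally for $\|A^{-1}\|\le0.505$ (Theorem 1), and also for $\rho(|A^{-1}|)\le0.505$ (Corollary 1). For $\|A^{-1}\|<2/5$, the error contracts at every step with any symmetric rule having nonnegative weights (Theorem 2). Each of the two theorems covers all matrices satisfying (3). In Section 4, we construct a cycle of the method of [9] with $\|A^{-1}\|<0.6$. The best dimension-independent constant for that method therefore lies between $0.505$ and $0.6$; we do not determine it exactly.

The main proof estimates the predictor and corrector together, and it measures progress by the distance to a box with $x^*$ as a vertex. Combining quadratic inequalities with a Lyapunov function is a standard technique from control theory; see [13]. Constructing cycles by interpolation and Fourier analysis follows an idea used for the heavy-ball method in [14].

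## 2. The Two-Step Method

Let $H(x)=Ax-|x|-b$. Take nodes $\tau_1,\dots,\tau_J\in[0,1]$ and weights $w_1,\dots,w_J$ with sum one. We call this rule *admissible* if

$$w_j\ge0,\qquad w_{J+1-j}=w_j,\qquad \tau_{J+1-j}=1-\tau_j\qquad(1\le j\le J).$$

Starting from $x^0\in\mathbb R^n$, the associated method is

$$\begin{aligned}
y^k&=(A-S(x^k))^{-1}b,\\
M_k&=\sum_{j=1}^J w_j\,S\bigl(x^k+\tau_j(y^k-x^k)\bigr),\\
x^{k+1}&=x^k-(A-M_k)^{-1}H(x^k).
\end{aligned}\tag{4}$$

The Newton-type method (NTM) of [9] is the case

$$M_k=\tfrac14\bigl(S(x^k)+2S(x^k+y^k)+S(y^k)\bigr).\tag{5}$$

The midpoint, Simpson, and Gauss–Legendre rules, and their composite versions on uniform grids, are also admissible. The five-point open rule of [12] is not, since it has negative weights.

## 3. Convergence Analysis

We first write both steps in the same form as equation (1).

**Lemma 1.** *If $\sigma>1$ and the rule is admissible, then (4) is well defined and is equivalent to*

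$$\begin{aligned}
Ay^k&=b+p^k, & p^k&=S(x^k)y^k,\\
Ax^{k+1}&=b+q^k, & q^k&=|x^k|+M_k(x^{k+1}-x^k).
\end{aligned}\tag{6}$$

*Moreover,*

$$\begin{aligned}
\sigma\|y^k-x^*\|&\le\bigl\|p^k-|x^*|\bigr\|,\\
\sigma\|x^{k+1}-x^*\|&\le\bigl\|q^k-|x^*|\bigr\|,\\
\sigma\|y^k-x^{k+1}\|&\le\|p^k-q^k\|.
\end{aligned}\tag{7}$$

*Proof.* The matrices $S(x^k)$ and $M_k$ have norm at most $1<\sigma$, so $A-S(x^k)$ and $A-M_k$ are nonsingular. Multiplying the two steps by these matrices gives (6). For (7), take pairwise differences of the two equations in (6) and $Ax^*=b+|x^*|$. $\square$

Next we study one component at a time. In Lemmas 2–4, the real numbers $x,y,z,t$ play the roles of $x_i^k,y_i^k,x_i^{k+1},x_i^*$. We put

$$s=\operatorname{sign}(x),\qquad m=\sum_j w_j\operatorname{sign}(v_j),\qquad v_j=x+\tau_j(y-x),\tag{8}$$

and

$$p=sy,\qquad q=|x|+m(z-x).\tag{9}$$

The pair $(x,y)$ is called *regular* if none of $x,y,x+y,v_1,\dots,v_J$ is zero.

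**Lemma 2.** *Let the rule be admissible.*

*(i) Let $(x,y)$ be regular. If $xy>0$, then $m=s$. If $xy<0$, then $m$ lies between $0$ and $\operatorname{sign}(x+y)$, and for rule (5) it equals $\frac12\operatorname{sign}(x+y)$.*

*(ii) Let $F(x,y,z,t,s,m)$ be continuous, concave in $(s,m)$, and unchanged when all six arguments change sign. Suppose that, with $s,m$ given by (8), we have $F\ge0$ whenever $t\ge0$ and $(x,y)$ is regular. Then the same inequality holds for all $x,y,z,t$.*

*Proof.* (i) The statements for $xy>0$ and for rule (5) are immediate. Since $v_j+v_{J+1-j}=x+y$, the mean of the signs of these two numbers is $0$ or $\operatorname{sign}(x+y)$. By symmetry of the weights, $m$ is a convex combination of these means.

(ii) By the sign symmetry we may assume $t\ge0$. For all small $\varepsilon>0$, the pairs $(x+\varepsilon,y+\varepsilon)$ and $(x-\varepsilon,y-\varepsilon)$ are regular. Their values $(s^\pm,m^\pm)$ in (8) do not depend on $\varepsilon$, and their average is $(s,m)$. Continuity gives $F(x,y,z,t,s^\pm,m^\pm)\ge0$, and concavity gives the claim. $\square$

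The main estimate uses the quadratic form

$$Q(f,g)=8f^2+17g^2+2(f-g)^2=10(f-0.2g)^2+18.6g^2.\tag{10}$$

All decimals in this section are exact unless stated otherwise.

**Lemma 3.** *Let $d(v)$ be the distance from $v\in\mathbb R$ to the segment with endpoints $t$ and $1.5t$. For rule (5) and all real $x,y,z,t$,*

$$54\,d(z)^2+Q(p-|t|,q-|t|)\le54\,d(x)^2+3.92\,Q(y-t,z-t).\tag{11}$$

*Proof.* Let $F$ be the right side minus the left side. Since $p,q$ are affine in $(s,m)$ and $Q$ is convex, Lemma 2(ii) applies. So assume that $t\ge0$ and $(x,y)$ is regular. We use the expansion

$$Q(y-t,z-t)=10y^2-4yz+19z^2-16yt-34zt+25t^2.$$

*Case 1: $x,y>0$.* Here $p=y$ and $q=z$. By (10) and $d(z)\le|z-t|$,

$$F\ge(2.92\cdot18.6-54)(z-t)^2\ge0.$$

*Case 2: $x,y<0$.* Here $p=-y$ and $q=-z$. From $d(x)\ge t$ and $d(z)\le|z-1.5t|$, we get

$$F\ge29.2y^2-11.68yz+1.48z^2-5.28zt+5.5t^2-78.72yt.$$

The last term is nonnegative. If $z\ge0$, then $-11.68yz\ge0$, and $1.48z^2-5.28zt+5.5t^2\ge0$ because $5.28^2<4(1.48)(5.5)$. If $z<0$, then $-5.28zt\ge0$, and $29.2y^2-11.68yz+1.48z^2\ge0$ because $11.68^2<4(29.2)(1.48)$. Thus $F\ge0$.

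*Cases 3–6: $xy<0$.* Now $p=-|y|$, and $d(z)\le|z-t|$ gives

$$\begin{aligned}
F\ge{}&29.2y^2-15.68yz+20.48z^2-62.72yt-25.28zt+19t^2\\
&+4pq-19q^2+16pt+34qt+54\,d(x)^2.
\end{aligned}\tag{12}$$

If $x<0$, then $d(x)=t-x$. If $x>0$, then $d(x)^2\ge x^2-3xt+t^2$, since $(x-v)^2\ge x^2-3xt+t^2$ for every $v\in[t,1.5t]$.

Put $a=\min(|x|,|y|)$ and $c=\bigl||x|-|y|\bigr|$. Table 1 lists the four cases and the lower bound used for $54\,d(x)^2$. In Case 5 we first use $54\,d(x)^2\ge7\,d(x)^2$. Substitution in (12) gives

$$F\ge15.73z^2-Lz+K\ge K-\frac{L^2}{62.92}=:R,\tag{13}$$

where $L$ is the linear form in Table 1 and $K$ is the quadratic form in Table 2.

**Table 1:** The cases with $xy<0$.

| Case | $x$ | $y$ | $2q$ | Bound for $54\,d(x)^2$ | $L$ |
|---|---|---|---|---|---|
| 3 | $-a$ | $a+c$ | $3a+z$ | $54(t-x)^2$ | $46.18a+17.68c+8.28t$ |
| 4 | $-a-c$ | $a$ | $a+c-z$ | $54(t-x)^2$ | $4.18a-9.5c+42.28t$ |
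| 5 | $a+c$ | $-a$ | $a+c+z$ | $7(x^2-3xt+t^2)$ | $-4.18a+9.5c+8.28t$ |
| 6 | $a$ | $-a-c$ | $3a-z$ | $54(x^2-3xt+t^2)$ | $-46.18a-17.68c+42.28t$ |

**Table 2:** Coefficients of $K$ (exact) and of $R$ (rounded down).

| Case | Form | $a^2$ | $c^2$ | $t^2$ | $ac$ | $at$ | $ct$ |
|---|---|---|---|---|---|---|---|
| 3 | $K$ | 34.45 | 29.2 | 73 | 52.4 | 80.28 | −78.72 |
| 3 | $R$ | 0.55 | 24.23 | 71.91 | 26.44 | 68.12 | −83.38 |
| 4 | $K$ | 76.45 | 49.25 | 73 | 96.5 | 46.28 | 125 |
| 4 | $R$ | 76.17 | 47.81 | 44.58 | 97.76 | 40.66 | 137.76 |
| 5 | $K$ | 29.45 | 2.25 | 26 | 2.5 | 42.72 | −4 |
| 5 | $R$ | 29.17 | 0.81 | 24.91 | 3.76 | 43.82 | −6.51 |
| 6 | $K$ | 34.45 | 29.2 | 73 | 52.4 | −64.28 | 46.72 |
| 6 | $R$ | 0.55 | 24.23 | 44.58 | 26.44 | −2.22 | 70.48 |

Since $a,c,t\ge0$, rounding the coefficients down gives a lower bound for $R$. In Case 4, all its coefficients are positive. In each of Cases 3, 5, and 6, the single negative term is dominated by the two corresponding squares, because

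$$83.38^2<4(24.23)(71.91),\qquad 6.51^2<4(0.81)(24.91),\qquad 2.22^2<4(0.55)(44.58).$$

Hence $F\ge R\ge0$. $\square$

Summing this inequality over the components yields the main result.

**Theorem 1.** *Suppose that $\sigma^2>3.92$, which holds if $\|A^{-1}\|\le0.505$, and put $\theta=(\sigma^2-3.92)/3$. For every $b$ and $x^0$, the NTM is well defined and converges to the unique solution $x^*$ of (1), with*

$$\|x^{k+1}-x^*\|^2\le\frac{\|x^0-x^*\|^2}{\theta(1+\theta)^k},\qquad k\ge0.\tag{14}$$

*Let $\mu=\min\{|x_i^*|:x_i^*\ne0\}$, with $\mu=\infty$ if $x^*=0$. Then $y^k=x^*$ for every $k$ such that*

$$(1+\theta)^k\mu^2>\|x^0-x^*\|^2.\tag{15}$$

*If $x^*$ has no zero component, then also $x^{k+1}=x^*$ for these $k$.*

*Proof.* The method is well defined by Lemma 1. Let $D_k$ be the Euclidean distance from $x^k$ to the box

$$\mathcal B=\{(\lambda_1x_1^*,\dots,\lambda_nx_n^*)^T:\ 1\le\lambda_i\le1.5\},$$

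and let

$$E_k=8\|y^k-x^*\|^2+17\|x^{k+1}-x^*\|^2+2\|y^k-x^{k+1}\|^2.$$

Squaring the inequalities (7) and adding them with weights $8,17,2$ gives

$$\sum_{i=1}^nQ\bigl(p_i^k-|x_i^*|,\,q_i^k-|x_i^*|\bigr)\ge\sigma^2E_k.$$

Summing (11) over the components therefore yields

$$54D_{k+1}^2+(\sigma^2-3.92)E_k\le54D_k^2.$$

By (10), $E_k\ge18\|x^{k+1}-x^*\|^2$, so

$$D_{k+1}^2+\theta\|x^{k+1}-x^*\|^2\le D_k^2.\tag{16}$$

Since $x^*\in\mathcal B$, we have $D_k\le\|x^k-x^*\|$ for all $k$. Hence $(1+\theta)D_{k+1}^2\le D_k^2$, and

$$D_k^2\le(1+\theta)^{-k}\|x^0-x^*\|^2.$$

Inserting this in (16) proves (14).

If (15) holds, then $D_k<\mu$, so $x_i^k$ has the sign of $x_i^*$ whenever $x_i^*\ne0$. Thus $(A-S(x^k))x^*=b$, that is, $y^k=x^*$. If no component of $x^*$ vanishes, then $x^k$ and $y^k$ lie in the same open orthant. In that case $M_k=S(x^k)$, and (4) gives $x^{k+1}=y^k$. $\square$

**Corollary 1.** *Suppose that $\|\Lambda A^{-1}\Lambda^{-1}\|^2<1/3.92$ for some diagonal matrix $\Lambda$ with positive diagonal. Then, for every $b$ and $x^0$, the NTM is well defined, converges R-linearly to the unique solution $x^*$, and has $y^k=x^*$ for all large $k$. Such a $\Lambda$ exists if $\rho(|A^{-1}|)\le0.505$, in particular if $\|A^{-1}\|_1\le0.505$ or $\|A^{-1}\|_\infty\le0.505$.*

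*Proof.* Multiplication by $\Lambda$ preserves signs and commutes with diagonal matrices. It therefore transforms (1) and (4) into the equation and iteration for $\Lambda A\Lambda^{-1}$ and $\Lambda b$, to which Theorem 1 applies.

For the last statement we use the classical Perron scaling. Since $0.505^2<1/3.92$, there is an entrywise positive matrix $B\ge|A^{-1}|$ whose spectral radius $r$ satisfies $r^2<1/3.92$. Take positive vectors $u,v$ with $Bu=ru$ and $B^Tv=rv$. Put

$$\Lambda=\operatorname{diag}\bigl(\sqrt{v_i/u_i}\bigr),\qquad C=\Lambda B\Lambda^{-1},\qquad h_i=\sqrt{u_iv_i}.$$

Then $Ch=C^Th=rh$. Thus $h$ is a Perron vector of $C^TC$, and $\|\Lambda A^{-1}\Lambda^{-1}\|\le\|C\|=r$. $\square$

*Remark 1.* The restriction on zero components in Theorem 1 is needed. For $n=1$, $A=2$, $b=0$, and $x^0>0$, the NTM gives $y^k=0=x^*$ but $x^k=5^{-k}x^0$. The stopping test $x^{k+1}=x^k$ of [9] is then never met. In exact arithmetic, the test $H(y^k)=0$ always stops the method under the hypothesis of Theorem 1.

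Correctors with more nodes were proposed as future work in [9]. The next estimate treats all admissible rules at once.

**Lemma 4.** *For every admissible rule and all real $x,y,z,t$,*

$$\tfrac{13}{21}\Bigl[\tfrac{25}{4}(y-t)^2-(p-|t|)^2\Bigr]+\tfrac94(z-t)^2-(q-|t|)^2+4(x-t)^2\ge0.\tag{17}$$

*Proof.* By Lemma 2(ii), assume that $t\ge0$ and $(x,y)$ is regular. By Lemma 2(i) and concavity in $m$, it suffices to take $m=s$ if $xy>0$, and $m\in\{0,\operatorname{sign}(x+y)\}$ if $xy<0$.

Write $q-t=m(z-t)+r$, where $r=|x|-t-m(x-t)$, and let $\phi$ be the first term of (17). After minimizing over $z$, we must show that

$$\phi+4(x-t)^2\ge\begin{cases}r^2,&m=0,\\1.8\,r^2,&m=\pm1.\end{cases}\tag{18}$$

If $x>0$, then $\phi=3.25(y-t)^2$ and $r=(1-m)(x-t)$. The cases $m=0$ and $m=1$ are clear. For $m=-1$ we have $y<-x$, so $|y-t|\ge|x-t|$. The left side of (18) is then at least $7.25(x-t)^2$, and the right side is $7.2(x-t)^2$.

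If $x,y<0$, then $m=-1$ and $r=-2t$. Also $|p-t|\le|y-t|$, so $\phi\ge3.25(y-t)^2$. The left side is at least $7.25t^2$, and the right side is $7.2t^2$.

Finally, let $x=-a<0<y$. Then

$$\phi\ge3.25y^2-9yt+3.25t^2\ge-3t^2.$$

For $m=0$ we have $r=a-t$, and (18) follows from $4(a+t)^2-(a-t)^2\ge3t^2$.

For $m=-1$ we have $a>y$ and $r=-2t$. The difference of the two sides of (18) is at least $7.25y^2-yt+0.05t^2\ge0$.

For $m=1$ we have $a<y$ and $r=2a$. The difference is at least

$$3.25y^2-9yt+7.25t^2+8at-3.2a^2.$$

This is concave in $a$. Its values at $a=0$ and $a=y$ are $3.25y^2-9yt+7.25t^2$ and $0.05y^2-yt+7.25t^2$, and both forms are positive definite. $\square$

**Theorem 2.** *Let the rule be admissible and $\|A^{-1}\|<2/5$. For every $b$ and $x^0$, method (4) is well defined and satisfies*

$$\|x^{k+1}-x^*\|\le\frac{4}{\sqrt{4\sigma^2-9}}\,\|x^k-x^*\|,\tag{19}$$

*where the factor is less than one. Moreover, $y^k=x^*$ for all large $k$.*

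*Proof.* Summing (17) over the components and using (7) gives

$$\tfrac{13}{21}\bigl(\sigma^2-\tfrac{25}4\bigr)\|y^k-x^*\|^2+\bigl(\sigma^2-\tfrac94\bigr)\|x^{k+1}-x^*\|^2\le4\|x^k-x^*\|^2.$$

Since $\sigma>5/2$, the first term is nonnegative and $\sigma^2-9/4>4$. This proves (19). Once $\|x^k-x^*\|<\mu$, we obtain $y^k=x^*$ as in Theorem 1. $\square$

## 4. Examples

The first two examples show what Theorem 1 adds to earlier results. The construction after them limits any further improvement of its constant.

*Example 1 (see [9, Example 4]).* The matrix $A=\operatorname{tridiag}(-1,4,-1)$ has $\sigma=4-2\cos(\pi/(n+1))$, which lies in $(2,3]$ for $n\ge2$. Condition (3) fails, and convergence of the NTM was observed only numerically in [9]. Theorem 1 proves it for every $n$, $b$, and $x^0$.

*Example 2 (see [4, Section 7]).* Let $a=0.505$, and define $A$ and $b$ by $(A^{-1}v)_{i+1}=av_i$, with indices modulo 8, and $A^{-1}b=(1,\dots,1)^T$. Then $\|A^{-1}\|=a$. Suppose that $x_0<0$ and all other components of $x$ are positive. The generalized Newton iterate $y=(A-S(x))^{-1}b$ satisfies $y_1=1-ay_0$ and $y_{i+1}=1+ay_i$ for $1\le i\le7$. Hence

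$$y_1=\frac{1-2a+a^8}{(1-a)(1+a^8)}\in(-1,0),$$

and all other components of $y$ are positive. The negative component moves one place at each step, so the generalized Newton method cycles. By Theorem 1, the NTM solves this equation from every starting point.

**Theorem 3.** *There exist a nonsingular $A\in\mathbb R^{16\times16}$ with $\|A^{-1}\|<3/5$ and vectors $b,x^0$ for which the NTM is periodic with least period 8.*

*Proof.* We prescribe the orbit and then construct $A$ and $b$. For small $\varepsilon>0$, Table 3 defines numbers $x_{j,k}$ and $y_{j,k}$, where $j\in\{1,2\}$ and $k$ is taken modulo 8.

**Table 3:** The scalar sequences of the cycle.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $x_{1,k}$ | $-\varepsilon$ | 500 | 598 | 506 | 461 | 426 | 387 | 317 |
| $y_{1,k}$ | $-\varepsilon$ | 549 | 491 | 454 | 423 | 388 | 333 | 164 |
| $x_{2,k}$ | $-\varepsilon$ | 404 | 441 | 404 | 378 | 352 | 318 | 256 |
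| $y_{2,k}$ | 730 | 428 | 398 | 375 | 351 | 321 | 270 | 125 |

Put $z_{j,k}=x_{j,k+1}$, and define $p_{j,k},q_{j,k}$ by (8) and (9) with rule (5). For $k\ne0$, we have $p_{j,k}=y_{j,k}$ and $q_{j,k}=z_{j,k}$. For $k=0$,

$$(p_{1,0},q_{1,0})=(\varepsilon,-500),\qquad(p_{2,0},q_{2,0})=(-730,\,202+1.5\varepsilon).$$

Index the components of $\mathbb R^{16}$ by the pairs $(j,l)$, with $l$ modulo 8. Set $x^k_{(j,l)}=x_{j,k+l}$, and define $y^k,p^k,q^k$ in the same way. The sequence $x^k$ has least period 8. By Lemma 1, it suffices to find $A$ and $b$ with $\sigma>5/3$ for which (6) holds.

Let $\Gamma$ be the 15-dimensional space of real vectors $\gamma=(\alpha_0,\dots,\alpha_7,\beta_0,\dots,\beta_7)$ whose entries sum to zero. Define

$$X\gamma=\sum_{k=0}^7(\alpha_ky^k+\beta_kx^{k+1}),\qquad V\gamma=\sum_{k=0}^7(\alpha_kp^k+\beta_kq^k).$$

We claim that, for small $\varepsilon$,

$$0<5\|X\gamma\|<3\|V\gamma\|\qquad(0\ne\gamma\in\Gamma).\tag{20}$$

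The entries of $X$ and $V$ are affine in $\varepsilon$, and the unit sphere of $\Gamma$ is compact. It is therefore enough to prove (20) for their limits as $\varepsilon\downarrow0$.

Write $\hat v(\omega)=\sum_{k=0}^7v_ke^{\mathrm ik\omega}$, where $\omega$ is a multiple of $\pi/4$. For the limiting data, put

$$W(\omega)=\begin{pmatrix}\hat y_1&\hat z_1\\\hat y_2&\hat z_2\end{pmatrix},\qquad
U(\omega)=\begin{pmatrix}\hat p_1&\hat q_1\\\hat p_2&\hat q_2\end{pmatrix}=W(\omega)-\begin{pmatrix}0&1000\\1460&202\end{pmatrix}.$$

With $c(\omega)=(\hat\alpha(-\omega),\hat\beta(-\omega))^T$, Parseval's identity gives

$$8\|X\gamma\|^2=\sum_\omega\|W(\omega)c(\omega)\|^2,\qquad8\|V\gamma\|^2=\sum_\omega\|U(\omega)c(\omega)\|^2,\tag{21}$$

where the sums run over the eight frequencies.

For $\gamma\in\Gamma$, the vector $c(0)$ is a multiple of $(1,-1)^T$. The matrices $W(0)$ and $U(0)$ map $(1,-1)^T$ to $(-393,445)^T$ and $(607,-813)^T$, respectively, and

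$$9(607^2+813^2)-25(393^2+445^2)=452912>0.$$

For $\omega\ne0$, consider the Hermitian matrix $P=9U^*U-25W^*W$. Tables 4 and 5 give the values at four frequencies. The other three follow by complex conjugation.

**Table 4:** Exact entries of $W(\omega)$, with $\kappa=\sqrt2/2$. Upper signs refer to $\pi/4$ and lower signs to $3\pi/4$.

| | $\omega=\pi/4,\ 3\pi/4$ | $\omega=\pi/2$ | $\omega=\pi$ |
|---|---|---|---|
| $\hat y_1$ | $-423\mp129\kappa+(451\kappa\pm158)\mathrm i$ | $-401+319\mathrm i$ | $-308$ |
| $\hat z_1$ | $74\mp250\kappa+(672\kappa\pm189)\mathrm i$ | $103+524\mathrm i$ | $303$ |
| $\hat y_2$ | $379\mp143\kappa+(357\kappa\pm128)\mathrm i$ | $413+249\mathrm i$ | $500$ |
| $\hat z_2$ | $52\mp255\kappa+(501\kappa\pm148)\mathrm i$ | $96+381\mathrm i$ | $279$ |

**Table 5:** Values in units of $10^3$. Real and imaginary parts are accurate to within $0.1$.

| $\omega$ | $P_{11}$ | $P_{22}$ | $P_{12}$ | $\det W$ |
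|---|---|---|---|---|
| $\pi/4$ | 460.7 | 157.0 | $62.7+50.2\mathrm i$ | $107.7-464.9\mathrm i$ |
| $\pi/2$ | 408.6 | 131.2 | $85.1+69.9\mathrm i$ | $-72.1-364.2\mathrm i$ |
| $3\pi/4$ | 455.5 | 147.8 | $114.1+7.0\mathrm i$ | $-195.1-199.7\mathrm i$ |
| $\pi$ | 526.6 | 184.4 | $112.4$ | $-237.4$ |

At every nonzero frequency, $W$ is nonsingular and

$$P_{11}>4\cdot10^5,\qquad P_{22}>10^5,\qquad|P_{12}|<2\cdot10^5.$$

So $P$ is positive definite there. Together with (21) and the calculation at $\omega=0$, this proves (20).

Fix $\varepsilon>0$ for which (20) holds. Both $X$ and $V$ are injective on $\Gamma$, so $X\Gamma$ and $V\Gamma$ are hyperplanes in $\mathbb R^{16}$. Let $\nu$ and $\nu'$ be their unit normals, and define $A$ by

$$AX\gamma=V\gamma\quad(\gamma\in\Gamma),\qquad A\nu=2\nu'.$$

By (20) and orthogonality, $\|Av\|>\frac53\|v\|$ for every $v\ne0$. Hence $\|A^{-1}\|<3/5$. The definition of $A$ also gives

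$$A(y^k-y^0)=p^k-p^0,\qquad A(x^{k+1}-y^0)=q^k-p^0.$$

Thus (6) holds with $b=Ay^0-p^0$. $\square$

## 5. Conclusion

The two-step method of [9] converges from every starting point, with an exact predictor after finitely many steps, when $\|A^{-1}\|\le0.505$ or $\rho(|A^{-1}|)\le0.505$. In terms of $\|A^{-1}\|$, its range of guaranteed convergence is strictly larger than that of the generalized Newton method, but it does not extend to $0.6$. For $\|A^{-1}\|<2/5$, every symmetric corrector with nonnegative weights contracts the error at each step. The exact threshold for the trapezoidal corrector remains open.

## References

[1] O. L. Mangasarian and R. R. Meyer, "Absolute value equations," *Linear Algebra and Its Applications*, vol. 419, pp. 359–367, 2006.

[2] L. Caccetta, B. Qu, and G. Zhou, "A globally and quadratically convergent method for absolute value equations," *Computational Optimization and Applications*, vol. 48, pp. 45–58, 2011.

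[3] O. L. Mangasarian, "A generalized Newton method for absolute value equations," *Optimization Letters*, vol. 3, pp. 101–108, 2009.

[4] A. Griewank, J.-U. Bernt, M. Radons, and T. Streubel, "Solving piecewise linear equations in abs-normal form," arXiv:1701.00753; journal version in *Linear Algebra and Its Applications*, vol. 471, pp. 500–530, 2015.

[5] J. Y. Bello Cruz, O. P. Ferreira, and L. F. Prudente, "On the global convergence of the inexact semi-smooth Newton method for absolute value equation," *Computational Optimization and Applications*, vol. 65, pp. 93–108, 2016.

[6] M. Radons and S. M. Rump, "Convergence results for some piecewise linear solvers," arXiv:2012.02520, 2020.

[7] C.-H. Guo, "Comments on finite termination of the generalized Newton method for absolute value equations," arXiv:2401.12407, 2024.

[8] S. Kumar and J. Dhar, "Iterative methods for solving new generalized absolute value equations," arXiv:2610.39933, 2026.

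[9] L. Shi, J. Iqbal, M. Arif, and A. Khan, "A two-step Newton-type method for solving system of absolute value equations," *Mathematical Problems in Engineering*, vol. 2020, 2020.

[10] A. Khan, J. Iqbal, A. Akgül, et al., "A Newton-type technique for solving absolute value equations," *Alexandria Engineering Journal*, vol. 64, 2023.

[11] L. Shi, J. Iqbal, F. Riaz, and M. Arif, "Gauss quadrature method for system of absolute value equations," *Mathematics*, vol. 11, 2023.

[12] A. Khan and J. Iqbal, "A two-step iterative method for absolute value equations," *International Journal of Computational Methods*, vol. 21, no. 7, 2024.

[13] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[14] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.
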